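\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\D}{\mathrm{d}}
\newcommand{\Span}[1]{\operatorname{span}\{#1\}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ddiff}{d_{\mathrm{diff}}}
\newcommand{\dpr}{d_{\mathrm{pr}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{On the Least Number of Prolongations for the\\
Linearization of Flat Multi-Input Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
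\maketitle

\begin{abstract}
Given a system with $m\ge2$ inputs and a flat output, we decide whether
this output becomes a linearizing output after a static input
transformation and prolongations, and we determine the least number of
prolongations required. All results are local and concern generic
points. The test consists of finitely many rank conditions on the flat
parameterization, and the flat output may involve input derivatives of
any order. For an $(x,u)$-flat output with differential difference
$\delta$, the least number, if finite, equals $\delta$ for $m\le3$ and
is at most $\delta+(m-2)\max(\delta-3,0)$ for $m\ge4$. This bound is
attained for all $m\ge4$ and $\delta\ge4$. For $(x,u)$-flat outputs of
three-input systems the test reduces to a single rank condition, which
answers a question of Hartl, Gst\"ottner and Sch\"oberl. We also give an
$x$-flat three-input system that no static input transformation followed
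by prolongations renders static feedback linearizable.
\end{abstract}

\section{Introduction}

Many design methods for nonlinear systems start by turning the dynamics
into chains of integrators. \emph{Differential flatness}
\cite{FLMR95,FLMR99} guarantees that this can be done by dynamic
feedback. A system
\begin{equation}\label{eq:sys}
  \dot x=f(x,u),\qquad \dim(x)=n,\quad \dim(u)=m\ge2,
\end{equation}
is flat if $x$ and $u$ can be recovered from finitely many time
derivatives of a \emph{flat output}
\begin{equation}\label{eq:out}
  y=\varphi(x,u,\dot u,\ldots)
\end{equation}
with $m$ components. Flat outputs $\varphi(x)$ and $\varphi(x,u)$ are
called $x$-flat and $(x,u)$-flat, respectively. If static feedback
suffices, the system is \emph{static feedback linearizable} (SFL)
\cite{JR80}. In general, a dynamic extension is needed before $\varphi$
becomes a linearizing output. The least dimension of such an extension
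is the \emph{differential difference} $\ddiff(\varphi)$.

The simplest extensions are prolongations, that is, integrators placed
in front of the inputs. For prolongations of the original inputs,
sufficient conditions are given in \cite{CLM91}, bounds on the number of
integrators in \cite{ST96,FF05}, and necessary and sufficient conditions
in \cite{Lev23}. If a static transformation $\hat u=\Phi(x,u)$ may be
applied first, the functions $\Phi$ become additional unknowns. This
setting underlies the flatness tests for small differential difference
in \cite{NR17,GKS23}. For two inputs, every $(x,u)$-flat output can be
made linearizing in this way with exactly $\ddiff(\varphi)$
prolongations \cite{GKS20}.

The closest earlier work is that of Hartl, Gst\"ottner and Sch\"oberl
\cite{HGS26}, see also \cite{HGS26b} and \cite[Ch.~6]{Har26}. It treats
\emph{minimal} prolongations, whose number is $\ddiff(\varphi)$. It
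gives a sufficient condition for general $m$. For $m=3$ and $(x,u)$-flat
outputs, its main theorem reduces the problem to the existence of one
further transformed input. Deciding whether that input exists is posed
there as an open problem. The theorem does not say whether additional
prolongations can succeed where minimal ones fail. We settle both
questions for every $m$, locally around generic points:
\begin{enumerate}[label=\Alph*)]
\item For any given flat output, we obtain necessary and sufficient rank
conditions for linearizability via prolongations with prescribed chain
lengths, and in particular via minimal prolongations
(Theorem~\ref{thm:rank}).
\item We bound the least number of prolongations, whenever it is finite,
in terms of $m$ and $\ddiff(\varphi)$. The bound for $(x,u)$-flat
outputs is sharp for $m\ge4$, and the bound for general flat outputs is
sharp if redundant inputs are admitted (Theorem~\ref{thm:bound}).
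Together with A), this yields a finite test.
\item For $(x,u)$-flat outputs of three-input systems, we show that
additional prolongations never help and that one rank condition decides
the problem (Theorem~\ref{thm:three}).
\item We exhibit obstructions that persist under every change of the
flat output (Theorem~\ref{thm:intrinsic}).
\end{enumerate}

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:known}
states the results on which we improve. Section~\ref{sec:main} contains
the theorems and the test, Section~\ref{sec:ex} the extremal examples,
and Section~\ref{sec:concl} the remaining questions. The longer proofs
are collected in the appendix.

\section{Notation and Terminology}\label{sec:not}

We largely adopt the notation of \cite{HGS26}. Superscripts are indices,
and powers are written with parentheses. The $\alpha$-th time derivative
of $g$ is $g_{[\alpha]}$. For $A=(a^1,\ldots,a^m)\in\mathbb Z^m$, the
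tuple $y_{[0,A]}$ consists of all $y^i_{[\alpha]}$ with
$0\le\alpha\le a^i$. We put $|A|=\sum_ia^i$. Inequalities between
multi-indices and shifts $A-\ell$ by an integer are meant componentwise.
Functions $h^1,\ldots,h^q$ of $(x,u)$ are \emph{$u$-independent} if
$\operatorname{rank}(\partial_uh)=q$.

All data are smooth, and all statements are local around generic points.
Thus we pass, without further mention, to open sets on which the
finitely many ranks and derivative orders occurring in an argument are
constant.

\subsection{Differential Flatness}

The time derivatives of a flat output are functionally independent, and
there is a unique smallest multi-index $R=(r^1,\ldots,r^m)$ for which
\begin{equation}\label{eq:par}
  x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}),
\end{equation}
see \cite{KSS16}. The map $F_u$ depends on every $y^i_{[r^i]}$. We
abbreviate
\[
  \delta=\ddiff(\varphi)=|R|-n .
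\]
For an $(x,u)$-flat output, the relative degree $k^i\ge0$ is the least
order for which $y^i_{[k^i]}$ depends on $u$, and $K=(k^1,\ldots,k^m)$.
We use the codistributions
\[
  \X=\Span{\D x},\qquad \PP=\Span{\D x,\D u},\qquad
  \Y(A)=\Span{\D y_{[0,A]}},
\]
so that $\X\subset\Y(R-1)$ and $\PP\subset\Y(R)$. Two elementary facts
will be needed repeatedly.
\begin{enumerate}[label=(F\arabic*)]
\item If $y^i_{[\alpha]}$ is the highest derivative of $y^i$ on which a
function $g$ depends, then $y^i_{[\alpha+1]}$ is the highest one on
which $\dot g$ depends. The same holds for the derivatives of an input
component in the coordinates $(x,u,u_{[1]},\ldots)$.
\item Let $\omega_0,\omega_1,\omega_2$ be one-forms on the $(x,u)$-space.
If a codistribution spanned by differentials of functions of $(x,u)$
contains $\omega_0+u^1_{[1]}\omega_1+u^1_{[2]}\omega_2$, then it
contains each $\omega_i$. To see this, vary $u^1_{[1]}$ and $u^1_{[2]}$
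while keeping $(x,u)$ fixed.
\end{enumerate}

\subsection{Static Feedback Linearizability via Prolongations}

Let $\hat u=\Phi(x,u)$ be an invertible input transformation and let
$D=(d^1,\ldots,d^m)\ge0$. Prolonging each $\hat u^j$ exactly $d^j$ times
gives a system with state $(x,\hat u_{[0,D-1]})$ and input
$(\hat u^1_{[d^1]},\ldots,\hat u^m_{[d^m]})$. It is SFL with linearizing
output $\varphi$ and chain lengths $S=(s^1,\ldots,s^m)$ if
\begin{equation}\label{eq:diffeo}
  (x,\hat u_{[0,D-1]})\mapsto y_{[0,S-1]}
  \quad\text{and}\quad
  (x,\hat u_{[0,D]})\mapsto y_{[0,S]}
\end{equation}
are well-defined local diffeomorphisms.\footnote{A chain of length zero
requires $r^i=0$, which cannot occur if
$\operatorname{rank}(\partial_uf)=m$.} In this case we call
$(\hat u,D,S)$ a \emph{linearizing triple}.

\begin{definition}
As in \cite{HGS26}, the system is \emph{$\varphi$-SFL via prolongations}
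if a linearizing triple exists, and \emph{$\varphi$-SFL via minimal
prolongations} if there is one with $|D|=\delta$. We write
$\dpr(\varphi)$ for the least value of $|D|$ among all linearizing
triples, with $\dpr(\varphi)=\infty$ if there is none. A linearizing
triple with $|D|=\dpr(\varphi)$ is called \emph{optimal}.
\end{definition}

For $\ell\ge1$ we put $J_\ell=\{j:d^j\ge\ell\}$ and write
$\hat u_{J_\ell}$ for the corresponding inputs. Note that
$|D|=\sum_{\ell\ge1}|J_\ell|$.

\section{Known Results}\label{sec:known}

The following results serve for comparison and are not used in our
proofs. For $m=2$ and $\varphi=\varphi(x,u)$, one has $r^1-k^1=\delta$,
and a $\delta$-fold prolongation of $\hat u^1=y^1_{[k^1]}$ is linearizing
\cite{GKS20}. For general $m$, minimal prolongations succeed if there
are $u$-independent functions $y^i_{[k^i]}$ whose numbers $r^i-k^i$ are
positive and add up to $\delta$ \cite[Thm.~1]{HGS26}.\footnote{We use
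the original numbering of \cite{HGS26}. In its revised version, Theorem~1
is Theorem~5, and Theorem~2 is split into Theorems~7--9.}

For $m=3$ and $\varphi=\varphi(x,u)$, the components can be arranged so
that $r^1-k^1=r^3-k^3\ge r^2-k^2$. Put
\begin{equation}\label{eq:e}
  e=\delta-(r^1-k^1),
\end{equation}
which is the number $r^2-p^2$ of \cite{HGS26}. By
\cite[Thm.~2c)]{HGS26}, minimal prolongations with
$\hat u^1=y^1_{[k^1]}$ succeed exactly if $e=0$, or if the remaining
inputs can be transformed so that $\hat u^3$ and its derivatives are
absent from $y_{[0,R-1]}$. Then $D=(r^1-k^1,e,0)$. In
\cite[Thm.~3]{HGS26b} this is restated as a criterion for minimal
prolongations in general. The condition holds if
$\operatorname{rank}\partial_u(y^1_{[k^1]},y^2_{[k^2]},y^3_{[k^3]})=2$.
For rank one it involves an unknown function $\hat u^2(x,u)$.

\section{Main Results}\label{sec:main}

We first decide the problem for prescribed chain lengths $S$. We then
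confine $S$ to a finite set, and finally specialize to three inputs.

\subsection{SFL of Flat Multi-Input Systems}

Let $\hat u$ be an invertible input transformation, $D\ge0$ and
$S\in\mathbb Z^m$. We call $(\hat u,D,S)$ \emph{compatible} if
\begin{equation}\label{eq:comp}
  \D\hat u^j\in\Y(S-d^j),\qquad j=1,\ldots,m .
\end{equation}

\begin{lemma}\label{lem:count}
A compatible triple satisfies $S\ge R$ and $n+|D|\le|S|$. A triple is
linearizing if and only if it is compatible and $n+|D|=|S|$.
\end{lemma}

\begin{proof}
Since $u$ depends on $y^i_{[r^i]}$ and $x$ does not, some $\hat u^j$
depends on $y^i_{[r^i]}$. Hence \eqref{eq:comp} implies $S\ge R$. It
follows that the $n+|D|$ independent functions $(x,\hat u_{[0,D-1]})$
are functions of the $|S|$ variables $y_{[0,S-1]}$. Likewise,
$(x,\hat u_{[0,D]})$ are functions of $y_{[0,S]}$. This gives the
inequality, and in the case of equality the diffeomorphisms
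\eqref{eq:diffeo}. Conversely, \eqref{eq:diffeo} yields $n+|D|=|S|$ and
$\D\hat u^j_{[d^j]}\in\Y(S)$, which implies \eqref{eq:comp} by (F1).
\end{proof}

In particular, every linearizing triple satisfies
\begin{equation}\label{eq:excess}
  |D|=\delta+|S-R|,\qquad S\ge R,
\end{equation}
so minimal prolongations are those with $S=R$. The next lemma describes
the derivative structure of the flat output.

\begin{lemma}\label{lem:struct}
For a linearizing triple and every $\ell\ge1$,
\begin{align}
  \X+\Y(S-\ell)&=\Span{\D x,\D\hat u_{[0,D-\ell]}},\label{eq:struct}\\
  \U_\ell:=\bigl(\X+\Y(S-\ell)\bigr)\cap\PP
  &=\Span{\D x,\D\hat u_{J_\ell}}.\label{eq:U}
\end{align}
\end{lemma}

\begin{proof}
The inclusion $\supset$ in \eqref{eq:struct} follows by differentiating
\eqref{eq:comp}. Let $g$ be a member of $y_{[0,S-\ell]}$, and suppose
that $\hat u^j_{[\beta]}$ is the highest derivative of $\hat u^j$ on
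which it depends. By (F1), $g_{[\ell]}$ depends on
$\hat u^j_{[\beta+\ell]}$. Since $g_{[\ell]}$ is a function of
$(x,\hat u_{[0,D]})$, we get $\beta\le d^j-\ell$. This proves
\eqref{eq:struct}, and intersecting with $\PP$ gives \eqref{eq:U}.
\end{proof}

We now eliminate the unknown transformation. By \eqref{eq:par}, $\X$ and
$\PP$ are codistributions on the space with coordinates $y_{[0,R]}$. On
this space, let $\CC(A)$ be the involutive closure of
\[
  \PP^\perp+\Span{\partial_{y^i_{[\alpha]}}:\
  0\le\alpha\le r^i,\ \alpha>a^i},
\]
and define
\begin{equation}\label{eq:rho}
  \rho(A)=\dim\bigl(\CC(A)^\perp+\X\bigr)-n .
\end{equation}
The first integrals of $\CC(A)$ are exactly the functions $h(x,u)$ with
$\D h\in\Y(A)$. By the Frobenius theorem, \emph{$\rho(A)$ is the largest
number of $u$-independent functions of $(x,u)$ that can be expressed by
$y_{[0,A]}$.} It is computed by differentiation and linear algebra
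alone. Only finitely many distinct distributions $\CC(A)$ occur, and
$\rho(A)=0$ if all entries of $A$ are negative.

\begin{theorem}\label{thm:rank}
Consider a system \eqref{eq:sys} with a flat output \eqref{eq:out}
around a generic point, and let $S\ge R$. Then
\begin{equation}\label{eq:rank}
  \sum_{\ell\ge1}\rho(S-\ell)\le|S|-n .
\end{equation}
Equality holds if and only if there is a linearizing triple with chain
lengths $S$. Every such triple satisfies $|J_\ell|=\rho(S-\ell)$ for all
$\ell\ge1$, so $S$ determines $D$ up to a permutation.
\end{theorem}

\begin{proof}
Start with some $\ell$ for which $\rho(S-\ell)=0$, and decrease $\ell$
step by step to $1$. At each step, the functions chosen so far are first
integrals of $\CC(S-\ell)$. Extend them to $\rho(S-\ell)$ first integrals
that are $u$-independent, and assign $d^j=\ell$ to the new ones.
Finally, complete these functions to an invertible transformation
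$\hat u$ by components of $u$, and assign $d^j=0$ to the latter. The
triple $(\hat u,D,S)$ is compatible, and $|D|$ is the left-hand side of
\eqref{eq:rank}. Lemma~\ref{lem:count} gives the inequality and shows
that the triple is linearizing if equality holds.

Conversely, let $(\hat u,D,S)$ be linearizing. The inputs
$\hat u_{J_\ell}$ show that $\rho(S-\ell)\ge|J_\ell|$. The inclusion
$\CC(S-\ell)^\perp\subset\U_\ell$ and \eqref{eq:U} give the opposite
inequality. Summing over $\ell$ yields equality in \eqref{eq:rank}.
\end{proof}

\begin{corollary}\label{cor:min}
Around a generic point, a system \eqref{eq:sys} with a flat output
\eqref{eq:out} is $\varphi$-SFL via minimal prolongations if and only if
$\sum_{\ell\ge1}\rho(R-\ell)=\ddiff(\varphi)$.
\end{corollary}

\begin{proof}
Take $S=R$ and use \eqref{eq:excess}.
\end{proof}

The sufficient condition \cite[Thm.~1]{HGS26} is the special case in
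which the required first integrals can be found among the
$y^i_{[k^i]}$. Theorem~\ref{thm:rank} also shows that shrinking the
domain loses nothing. On an open set where the orders $R$ and the ranks
entering \eqref{eq:rho} are constant, a linearizing triple with given
$S$ exists near every point as soon as it exists near one.

\subsection{The Least Number of Prolongations}

If the condition of Corollary~\ref{cor:min} fails, infinitely many $S$
remain. Our main theorem says how far one has to go beyond $R$.

\begin{theorem}\label{thm:bound}
Consider a system \eqref{eq:sys} with a flat output \eqref{eq:out}
around a generic point, and suppose that it is $\varphi$-SFL via
prolongations. With $\delta=\ddiff(\varphi)$, put
\[
  \tau=\begin{cases}
    \max(\delta-3,0)&\text{if }\varphi=\varphi(x,u),\\
    \max(\delta-1,0)&\text{otherwise.}
  \end{cases}
\]
\begin{enumerate}[label=\alph*)]
\item Every optimal triple satisfies $\min_jd^j=0$ and
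$\max_jd^j\le\delta$.
\item For every optimal triple, $S-R$ has at most $m-2$ nonzero entries,
and none of them exceeds $\tau$. Consequently,
\begin{equation}\label{eq:bound}
  \delta\le\dpr(\varphi)\le\delta+(m-2)\,\tau .
\end{equation}
\item For all $m\ge4$ and $\delta\ge4$, some polynomial system has an
$x$-flat output with $\dpr(\varphi)=\delta+(m-2)(\delta-3)$. For all
$m\ge3$ and $\delta\ge2$, some linear system with one redundant input
has a flat output $\varphi(x,u,\dot u)$ with
$\dpr(\varphi)=\delta+(m-2)(\delta-1)$.
\end{enumerate}
\end{theorem}

Items a) and b) are proved in Appendix~\ref{app:bound}, and item c) in
Examples~\ref{ex:family} and~\ref{ex:general}.

\subsection{SFL of $(x,u)$-Flat Systems with Three Inputs}

For $(x,u)$-flat outputs and $m=3$, the upper bound in \eqref{eq:bound}
can be lowered to $\delta$. Moreover, only one of the ranks
\eqref{eq:rho} has to be computed.

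\begin{theorem}\label{thm:three}
Consider a three-input system with a flat output $\varphi(x,u)$ around a
generic point, and let $\delta>0$. Arrange the components so that
$r^1-k^1=\max_i(r^i-k^i)$, and define $e$ by \eqref{eq:e}. Then $e\ge0$,
and the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item The system is $\varphi$-SFL via prolongations.
\item The system is $\varphi$-SFL via minimal prolongations.
\item There is a linearizing triple with $\hat u^1=y^1_{[k^1]}$,
$D=(r^1-k^1,e,0)$ and $S=R$.
\item $\rho(R-e)\ge2$.
\end{enumerate}
In iii), any first integral of $\CC(R-e)$ that is $u$-independent of
$\hat u^1$ can serve as $\hat u^2$.
\end{theorem}

The proof is given in Appendix~\ref{app:three}. Items ii) and iii) are
the properties studied in \cite{HGS26,HGS26b}. Item iv) decides the
existence question left open in \cite{HGS26}. Item i) shows that a
negative answer cannot be overcome by further prolongations.

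\subsection{Obstructions for All Flat Outputs}

One might hope to avoid non-minimal prolongations, or the failure of
prolongations, by choosing a better flat output. In general this is
impossible.

\begin{theorem}\label{thm:intrinsic}\leavevmode
\begin{enumerate}[label=\alph*)]
\item There is an $x$-flat polynomial system with three inputs and seven
states that no static input transformation followed by prolongations
renders SFL, even locally.
\item For all $m\ge4$ and $N\ge4$, there is a polynomial system with $m$
inputs and an $x$-flat output $\varphi$ such that, around generic
points,
\[
  \ddiff(\varphi)=N+3(m-4),\qquad \min_\psi\dpr(\psi)=(m-1)N-6,
\]
where $\psi$ ranges over all flat outputs.
\end{enumerate}
\end{theorem}

The systems are those of Examples~\ref{ex:seven} and~\ref{ex:family},
and the proof is given in Appendix~\ref{app:intrinsic}. By a), the
two-input theorem of \cite{GKS20} does not extend to three inputs. By b)
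with $N\to\infty$, prolongations can need almost $m-1$ times as many
additional states as a general dynamic extension.

\subsection{A Finite Test}

Given a flat output and its parameterization \eqref{eq:par}, the
following steps determine $\dpr(\varphi)$ around a generic point.
\begin{enumerate}[label=\arabic*)]
\item Read off $R$, $\delta$ and $\tau$.
\item Check Corollary~\ref{cor:min}, or item iv) of
Theorem~\ref{thm:three} if that theorem applies. If the condition holds,
then $\dpr(\varphi)=\delta$.
\item If it fails, and if $m=2$ or Theorem~\ref{thm:three} applies, then
$\dpr(\varphi)=\infty$.
\item Otherwise, run through the finitely many $S$ admitted by
Theorem~\ref{thm:bound}b) in the order of increasing $|S|$. The first
one with equality in \eqref{eq:rank} gives $\dpr(\varphi)=|S|-n$. If
there is none, then $\dpr(\varphi)=\infty$.
\end{enumerate}
No differential equation has to be solved in these steps. First
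integrals are needed only to write down $\hat u$, as in the proof of
Theorem~\ref{thm:rank}.

\section{Examples}\label{sec:ex}

Below, an equation such as $w_{[3]}=u^3$ denotes an integrator chain
with the states $w,w_{[1]},w_{[2]}$.

\begin{example}[Three inputs]\label{ex:seven}
Consider the system
\begin{equation}\label{eq:seven}
\begin{aligned}
  \dot x^1&=u^1, & \dot q&=u^2,\\
  \dot x^2&=q+w_{[2]}u^1, & w_{[3]}&=u^3,\\
  \dot x^3&=w+(u^1)^2+(q+w_{[2]}u^1)^2.
\end{aligned}
\end{equation}
It has $n=7$, and $y=(x^1,x^2,x^3)$ is a flat output because
\[
  w=y^3_{[1]}-(y^1_{[1]})^2-(y^2_{[1]})^2,\qquad
  q=y^2_{[1]}-w_{[2]}y^1_{[1]}.
\]
Here $K=(1,1,1)$, $R=(4,4,4)$, $\delta=5$ and $e=2$. A function
$h(y_{[0,2]})$ that depends only on $(x,u)$ is independent of
$u^1_{[1]}$. This means $V_1h+w_{[2]}V_2h=0$, where
$V_i=\partial_{y^i_{[2]}}+2y^i_{[1]}\partial_{y^3_{[2]}}$. Since
$w_{[2]}$ depends on $y^3_{[3]}$, we get $V_1h=V_2h=0$. So $h$ is a
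function of $y_{[0,1]}$ and $w_{[1]}$, and hence of $(x,u^1)$. Thus
$\rho(R-2)=1$, and $\dpr(\varphi)=\infty$ by Theorem~\ref{thm:three}.
\end{example}

\begin{example}[Four or more inputs]\label{ex:family}
Let $m\ge4$, $N\ge4$ and $\varepsilon\in\{0,1\}$. Put
\[
  b=z_{[2]}+(1-\varepsilon)\sum_{i\ge5}x^i,\qquad
  \dot b=u^3+(1-\varepsilon)\sum_{i\ge5}u^i,
\]
and consider the following system with $n=m+N+4$ states:
\begin{equation}\label{eq:family}
\begin{aligned}
  \dot x^i&=u^i\quad(i=1,5,\ldots,m), & \dot q^1&=q^2-\dot b\,u^1,\\
  \dot x^2&=q^1+bu^1, & \dot q^2&=u^2,\\
  \dot x^3&=z+(u^1)^2+\varepsilon\textstyle\sum_{i\ge5}(u^i)^2,\quad
    & z_{[3]}&=u^3,\\
  \dot x^4&=w+(q^1+bu^1)^2, & w_{[N-1]}&=u^4 .
\end{aligned}
\end{equation}
The output $y=(x^1,\ldots,x^m)$ is flat, since
\begin{equation}\label{eq:familypar}
\begin{aligned}
  z&=y^3_{[1]}-(y^1_{[1]})^2
     -\varepsilon\textstyle\sum_{i\ge5}(y^i_{[1]})^2,\quad
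   & q^1&=y^2_{[1]}-by^1_{[1]},\\
  w&=y^4_{[1]}-(y^2_{[1]})^2, & q^2&=y^2_{[2]}-by^1_{[2]}.
\end{aligned}
\end{equation}
We obtain $R=(4,N,4,N,1+3\varepsilon,\ldots,1+3\varepsilon)$ and
$\delta=N+3\varepsilon(m-4)$. Let $M=\{1,\ldots,m\}\setminus\{2,4\}$.
The functions $u^3$ and $\dot b$ involve only the components $y^i$ with
$i\in M$, each up to the order $r^i$ exactly. The input $u^2$ involves
in addition only $y^2_{[3]}$. The input $u^4$ involves only $y^2$ and
$y^4$. We claim that
\begin{equation}\label{eq:familyvalue}
  \dpr(\varphi)=\delta+(m-2)(N-3).
\end{equation}

\emph{Upper bound.} Take $\hat u=u$, $s^2=s^4=N$, $s^i=r^i+N-3$ for
$i\in M$, and
\[
  D=(N,\,N-3,\,N-3,\,0,\,N-3+3\varepsilon,\ldots,N-3+3\varepsilon).
\]
By the orders just listed, this triple is compatible. Both $|D|$ and
$|S|-n$ equal the right-hand side of \eqref{eq:familyvalue}, so the
triple is linearizing by Lemma~\ref{lem:count}.

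\emph{Lower bound.} Take any linearizing triple and put
$\ell=\min(s^1,s^2)-3\ge1$. From
$y^2_{[3]}=u^2+\dot b\,u^1_{[1]}+b\,u^1_{[2]}$ we get
\begin{equation}\label{eq:omega}
  \omega:=\D y^2_{[3]}-\dot b\,\D y^1_{[2]}-b\,\D y^1_{[3]}
  =\D u^2+u^1_{[1]}\,\D\dot b+u^1_{[2]}\,\D b .
\end{equation}
Hence $\omega\in\Y(S-\ell)\cap\PP\subset\U_\ell$. By \eqref{eq:U} and
(F2), $\D\dot b\in\X+\Y(S-\ell)$. For $i\in M$, the function $\dot b$
depends on $y^i_{[r^i]}$ and $x$ does not, so $s^i\ge r^i+\ell$. In
particular $s^1\ge\ell+4$, which forces $\ell=s^2-3\ge N-3$. Therefore
$|S-R|\ge(m-2)(N-3)$, and \eqref{eq:excess} gives
\eqref{eq:familyvalue}.

For $\varepsilon=0$ we have $\delta=N$, which proves the first assertion
of Theorem~\ref{thm:bound}c).
\end{example}

\begin{example}[Flat outputs involving $\dot u$]\label{ex:general}
Let $m\ge3$ and $N\ge2$, and consider
\[
  \dot x^i=u^i\quad(i=1,4,\ldots,m),\qquad w_{[N-1]}=u^3 .
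\]
Here $n=m+N-3$, and the input $u^2$ is redundant. With
$b=1+\sum_{i\ge4}u^i$, a flat output is
\[
  y^i=x^i\quad(i=1,4,\ldots,m),\qquad
  y^2=u^2+b\,u^1_{[1]},\qquad y^3=w+y^2 .
\]
It has $R=(2,N-1,N-1,1,\ldots,1)$ and $\delta=N$. By
Lemma~\ref{lem:count}, the triple with $\hat u=u$,
\[
  D=(N,N-1,0,N-1,\ldots,N-1),\qquad S=(N+1,N-1,N-1,N,\ldots,N)
\]
is linearizing, and $|D|=N+(m-2)(N-1)$.

Now take any linearizing triple and put $\ell=s^2\ge N-1$. Modulo $\PP$
we have $\D y^2\equiv b\sum_j(\partial_{\hat u^j}u^1)\,\D\hat u^j_{[1]}$.
Since $\D y^2\in\Y(S-\ell)$, equation \eqref{eq:struct} shows that $u^1$
depends only on $x$ and $\hat u_{J_{\ell+1}}$. Thus
$\D y^1_{[1]}\in\X+\Y(S-\ell-1)$. As $F_x$ does not depend on
$y^1_{[1]}$, we get $s^1\ge\ell+2$. Consequently,
\[
  \D y^2-b\,\D y^1_{[2]}=\D u^2+u^1_{[1]}\,\D b\in\U_\ell,
\]
and $\D b\in\U_\ell$ by (F2). For $i\ge4$, the map $F_x$ does not depend
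on $y^i_{[1]}$, so $s^i\ge\ell+1$. Hence $|S-R|\ge(m-2)(N-1)$, which
proves the second assertion of Theorem~\ref{thm:bound}c).
\end{example}

\section{Conclusion}\label{sec:concl}

For a given flat output and around generic points, linearizability via
prolongations is decided by finitely many rank conditions, for any
number of inputs. For $(x,u)$-flat outputs there are three cases. With
two inputs, minimal prolongations always succeed \cite{GKS20}. With
three inputs, either minimal prolongations succeed or no prolongations
do. With four or more inputs, up to $(m-2)\max(\delta-3,0)$ additional
prolongations can be necessary, and more are never needed.

The test requires a flat output, and finding the input transformation
from the system equations alone is not addressed here. We also leave
open the exact bound for flat outputs involving input derivatives when
redundant inputs are excluded.

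\appendix

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

For a compatible triple, call $\hat u^j$ \emph{tight} for $y^i$ if its
flat parameterization depends on $y^i_{[s^i-d^j]}$. For fixed $\hat u$,
the multi-indices $D$ and $S$ play the role of the offsets in the
structural analysis of differential-algebraic equations \cite{Pry01},
which goes back to Jacobi's canons. The next lemma is the familiar way
of lowering such offsets. Its consequence that one input need not be
prolonged is known for prolongations of the original inputs, see
\cite{ST96,Lev23}.

\begin{lemma}\label{lem:lower}
Let $(\hat u,D,S)$ be optimal, let
$\emptyset\ne I\subset\{1,\ldots,m\}$, and let $J\subset J_1$ contain
every $j$ for which $\hat u^j$ is tight for some $y^i$ with $i\in I$.
Then $|J|>|I|$.
\end{lemma}

\begin{proof}
Lower $s^i$ by one for $i\in I$ and $d^j$ by one for $j\in J$, and call
the results $S'$ and $D'$. For $j\in J$, the codistribution in
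\eqref{eq:comp} does not shrink. For $j\notin J$, it loses only the
differentials $\D y^i_{[s^i-d^j]}$, $i\in I$, which do not occur in
$\D\hat u^j$. So $(\hat u,D',S')$ is compatible. If $|J|\le|I|$, then
$|S'|\le n+|D'|$, and the new triple is linearizing by
Lemma~\ref{lem:count}. Then $|D'|=|S'|-n<|D|$, contradicting optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}a) and b)]
Let $(\hat u,D,S)$ be optimal. For $\ell\ge1$ put
\[
  I_\ell=\{i:s^i-r^i\ge\ell\},\qquad \gamma_\ell=|J_\ell|-|I_\ell|,
\]
and let $T=\max_i(s^i-r^i)$ and $\Delta=\max_jd^j$. By
\eqref{eq:excess},
\begin{equation}\label{eq:gamma}
  \sum_{\ell\ge1}\gamma_\ell=|D|-|S-R|=\delta .
\end{equation}

\emph{Item a).} If all $d^j$ were positive, Lemma~\ref{lem:lower} would
fail for $I=J=\{1,\ldots,m\}$. Hence $|J_1|\le m-1$. If $\hat u^j$ is
tight for $y^i$ with $i\in I_\ell$, then $s^i-d^j\le r^i$, and so
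$j\in J_\ell$. Lemma~\ref{lem:lower} therefore gives $\gamma_\ell\ge1$
for $1\le\ell\le T$. In particular, $T\le\Delta$. For $\ell>T$ we have
$\gamma_\ell=|J_\ell|$. Altogether,
\begin{equation}\label{eq:gammapos}
  \gamma_\ell\ge1\quad(1\le\ell\le\Delta),\qquad
  \gamma_\ell=0\quad(\ell>\Delta),
\end{equation}
and \eqref{eq:gamma} yields $\Delta\le\delta$.

\emph{Item b).} There is nothing to prove if $T=0$, so let $T\ge1$. Then
$|I_1|\le|J_1|-1\le m-2$, which is the first assertion. Put
$\sigma=\sum_{\ell\ge T}\gamma_\ell$. By \eqref{eq:gamma} and
\eqref{eq:gammapos},
\[
  \delta\ge T-1+\sigma .
\]
It thus suffices to show that $\sigma\ge2$ in general and that
$\sigma\ge4$ if $\varphi=\varphi(x,u)$. The bound \eqref{eq:bound} then
follows from \eqref{eq:excess}.

\smallskip
\emph{Step 1: a consequence of optimality.} Let $S'\ge R$ arise from $S$
by lowering $s^i$ by one for all $i\in I_T$, and put $A=S'-T$. Let
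$1\le\ell<T$ and $j\in J_\ell$. Then $\D\hat u^j\in\Y(S-\ell)\cap\Y(R)$.
For $i\in I_T$, the $i$-th entry of $S'-\ell$ is at least $r^i$. Hence
$\D\hat u^j\in\Y(S'-\ell)$, and $\rho(S'-\ell)\ge|J_\ell|$. Moreover,
\[
  |S'|-n=|D|-|I_T|=\sum_{1\le\ell<T}|J_\ell|+\sigma .
\]
By optimality and Theorem~\ref{thm:rank}, the inequality \eqref{eq:rank}
is strict for $S'$. Therefore
\begin{equation}\label{eq:key}
  \rho(A)+\rho(A-1)+\rho(A-2)+\cdots\le\sigma-1 .
\end{equation}

\emph{Step 2: the codistribution $\X+\Y(A)$.} By construction,
$A\le R-1$ and
\[
  \Y(S-T)=\Y(A)\oplus\Span{\D y^i_{[r^i]}:i\in I_T}.
\]
The codistribution $\X+\Y(A)$ lies in $\Y(R-1)$, and so it meets the
second summand trivially. By \eqref{eq:struct}, the dimension of
$\X+\Y(S-T)$ is $n+\sum_{\ell\ge T}|J_\ell|$. It follows that
\begin{equation}\label{eq:ZA}
  \dim\bigl(\X+\Y(A)\bigr)=n+\sigma,\qquad
  \bigl(\X+\Y(A)\bigr)\cap\Y(S-T)=\Y(A).
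\end{equation}

\emph{Step 3: general flat outputs.} Suppose that $\Delta=T$. By
\eqref{eq:struct}, all members of $y_{[0,A]}$ are then functions of
$(x,u)$. By \eqref{eq:ZA}, $\sigma$ of them are $u$-independent, which
contradicts \eqref{eq:key}. Hence $\Delta>T$, and $\sigma\ge2$ by
\eqref{eq:gammapos}.

\smallskip
\emph{Step 4: $(x,u)$-flat outputs.} If $a^i\ge k^i+2$ for some $i$, the
function $y^i_{[k^i]}$ shows that $\rho(A)$, $\rho(A-1)$ and $\rho(A-2)$
are positive. Then \eqref{eq:key} gives $\sigma\ge4$, as required. It
remains to rule out the case $A\le K+1$.

In that case, all members of $y_{[0,A-1]}$ are functions of $(x,u)$.
Choose a maximal $u$-independent subtuple $v=(v^1,\ldots,v^q)$, possibly
empty. Then
\begin{equation}\label{eq:q}
  \rho(A-1)\ge q,
\end{equation}
and $v_{[1]}$ is part of $y_{[0,A]}$. Any member of $y_{[0,A]}$ that is
not a function of $(x,u)$ is the time derivative of a member $g(x,v)$ of
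$y_{[0,A-1]}$. It therefore has the form
\[
  \partial_xg(x,v)\,f(x,u)+\partial_vg(x,v)\,v_{[1]} .
\]
Its differential is congruent to that of the first summand modulo
$\D x,\D v,\D v_{[1]}$. Consequently, there is a tuple $h$ of
$u$-independent functions of $(x,u)$ with
\begin{equation}\label{eq:h}
  \X+\Y(A)=\Span{\D x,\D h,\D v_{[1]}}.
\end{equation}
The differentials $\D v_{[1]}$ are independent modulo $\PP$. By
\eqref{eq:ZA}, $h$ thus has $\sigma-q$ components.

The functions $h$ need not be expressible by $y_{[0,A]}$, but we can
correct this. Since $\D h\in\U_T$, equation \eqref{eq:U} allows us to
split $\hat u_{J_T}=(\hat u_a,\hat u_b)$ so that
$\D x,\D h,\D\hat u_b$ is a basis of $\U_T$. Then
\[
  \hat u_a=G(x,h,\hat u_b)
\]
with an invertible square matrix $\partial_hG$. The one-forms
$\D\hat u_a-(\partial_{\hat u_b}G)\,\D\hat u_b$ lie in $\X+\Y(A)$ by
\eqref{eq:h}, and in $\Y(S-T)$ by \eqref{eq:comp}. By \eqref{eq:ZA},
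they lie in $\Y(A)$. The functions $(x,h,v_{[1]},\hat u_b)$ are
independent, and by \eqref{eq:h} the tuple $y_{[0,A]}$ depends only on
$(x,h,v_{[1]})$. Hence there is a map $H$ such that
\[
  G(x,h,\hat u_b)=H(y_{[0,A]},\hat u_b)
\]
holds identically in $(x,h,v_{[1]},\hat u_b)$. In this identity, replace
$\hat u_b$ by its constant value $c$ at the reference point. The
$\sigma-q$ functions
\[
  G(x,h,c)=H(y_{[0,A]},c)
\]
are $u$-independent functions of $(x,u)$, and they are expressed by
$y_{[0,A]}$. Thus $\rho(A)\ge\sigma-q$. Together with \eqref{eq:q}, this
contradicts \eqref{eq:key}.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

Derivatives of the flat output serve as new inputs in
\cite{GKS20,HGS26}. For the inputs that are prolonged most often, this
choice is always possible.

\begin{lemma}\label{lem:top}
Let $\varphi=\varphi(x,u)$, and let $(\hat u,D,S)$ be linearizing with
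$\Delta=\max_jd^j\ge1$. Then $\Delta=\max_i(s^i-k^i)$, and the set
$L=\{i:s^i-k^i=\Delta\}$ has at least $|J_\Delta|$ elements. For any
$l\in L$ and $j\in J_\Delta$, there is a linearizing triple with the
same $D$ and $S$ in which $\hat u^j=y^l_{[k^l]}$.
\end{lemma}

\begin{proof}
For $\ell=\Delta+1$, equation \eqref{eq:struct} gives
$\Y(S-\Delta-1)\subset\X$, so $s^i-k^i\le\Delta$ for all $i$. For
$\ell=\Delta$, it then gives
\[
  \X+\Span{\D y^i_{[k^i]}:i\in L}=\Span{\D x,\D\hat u_{J_\Delta}}.
\]
Hence $|L|\ge|J_\Delta|\ge1$. Since $y^l_{[k^l]}$ depends on $u$, it
belongs to a set of $|J_\Delta|$ functions $y^i_{[k^i]}$, $i\in L$, that
are $u$-independent. Replacing $\hat u_{J_\Delta}$ by these functions
preserves invertibility and \eqref{eq:comp}. The new triple is
linearizing by Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Since $\delta>0$, we have $\Y(R-1)\ne\X$ and thus $r^1-k^1\ge1$. Any
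transformation with $\hat u^1=y^1_{[k^1]}$ forms a compatible triple
with $D=(r^1-k^1,0,0)$ and $S=R$. Lemma~\ref{lem:count} gives $e\ge0$.
The implications iii)$\Rightarrow$ii)$\Rightarrow$i) are immediate.

\emph{iv)$\Rightarrow$iii).} Choose a first integral $\hat u^2$ of
$\CC(R-e)$ that is $u$-independent of $\hat u^1=y^1_{[k^1]}$, and
complete the transformation by any admissible $\hat u^3$. With
$D=(r^1-k^1,e,0)$ and $S=R$, the triple is compatible and $|D|=\delta$.
So it is linearizing.

\emph{ii)$\Rightarrow$iv).} Take a linearizing triple with $S=R$ and
$d^1\ge d^2\ge d^3$. It is optimal, so $d^3=0$ by
Theorem~\ref{thm:bound}a). Lemma~\ref{lem:top} gives $d^1=r^1-k^1$, and
hence $d^2=e$. Therefore $\D\hat u^1,\D\hat u^2\in\Y(R-e)$.

\emph{i)$\Rightarrow$ii).} Take an optimal triple with
$d^1\ge d^2\ge d^3=0$, and suppose that $s^i>r^i$ for some $i$. An input
with $d^j=0$ cannot be tight for $y^i$. Lemma~\ref{lem:lower} with
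$I=\{i\}$ thus shows that $d^2\ge1$ and that, in every linearizing
triple with these $D$ and $S$, both $\hat u^1$ and $\hat u^2$ are tight
for $y^i$.

Suppose that the set $L$ of Lemma~\ref{lem:top} contains some $l\ne i$.
Then we can choose $\hat u^1=y^l_{[k^l]}$, which is not tight for $y^i$.
This is impossible, so $L=\{i\}$. It follows that $d^1>d^2$, and we may
choose $\hat u^1=y^i_{[k^i]}$. Then
\[
  y^i_{[s^i-d^2]}=\hat u^1_{[d^1-d^2]} .
\]
Since $s^l-k^l<d^1$ for $l\ne i$, all other members of $y_{[0,S-d^2]}$
involve only input derivatives of order less than $d^1-d^2$. Write
$\hat u^2=H(y_{[0,S-d^2]})$ and differentiate this identity with respect
to $\hat u^1_{[d^1-d^2]}$. We find that $H$ does not depend on
$y^i_{[s^i-d^2]}$. So $\hat u^2$ is not tight for $y^i$, a
contradiction. Hence $S=R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:intrinsic}}\label{app:intrinsic}

Suppose that a transformation $\hat u$ and prolongations of order $D$
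render a system SFL. A linearizing output $\psi$ of the prolonged system
is a flat output of the original one. Let $S$ be its chain lengths, and
put $\W_\ell=\Span{\D\psi_{[0,S-\ell]}}$ for $\ell\in\mathbb Z$. The
\emph{depth} $\nu(g)$ of a nonconstant function $g$ is the largest
$\ell$ with $\D g\in\W_\ell$. We have $\nu(u^j)\ge0$, and (F1) gives
$\nu(\dot g)=\nu(g)-1$. Lemma~\ref{lem:struct}, applied to $\psi$,
yields
\begin{equation}\label{eq:PW}
  \PP\cap\W_\ell\subset\Span{\D x,\D\hat u_{J_\ell}},\qquad\ell\ge1 .
\end{equation}
The first of the following two lemmas adapts the ruled manifold argument
of Sluis \cite{Slu93} and Rouchon \cite{Rou94}.

\begin{lemma}\label{lem:ruled}
If $g^0,\ldots,g^p$ are nonconstant and
$h=\dot g^0-\sum_{i=1}^p(\dot g^i)^2$, then $\nu(g^i)\ge\nu(h)+1$ for
$i=0,\ldots,p$.
\end{lemma}

\begin{proof}
Let $\lambda=\min_i\nu(g^i)$. Some $g^i$ depends on a variable
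$\eta=\psi^l_{[s^l-\lambda]}$, and none depends on $\dot\eta$. Each
$\dot g^i$ is affine in $\dot\eta$ with slope $\partial_\eta g^i$. So
$h$ is a polynomial in $\dot\eta$ with quadratic coefficient
$-\sum_{i\ge1}(\partial_\eta g^i)^2$. If this coefficient vanishes, the
linear one is $\partial_\eta g^0\ne0$. In both cases $h$ depends on
$\dot\eta$, so $\nu(h)\le\lambda-1$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\ell\ge1$, and let $g$ be a tuple of nonconstant functions of
$(x,u)$ with $\X\subset\Span{\D g}$. Suppose that the members of depth
less than $\ell$ have pairwise distinct depths. Then $\PP\cap\W_\ell$ is
spanned by differentials of functions of $(x,u)$.
\end{lemma}

\begin{proof}
By \eqref{eq:PW}, any $\omega\in\PP\cap\W_\ell$ is a linear combination
of $\D g$ and $\D\hat u_{J_\ell}$. The differentials of
$\hat u_{J_\ell}$ and of the members of depth at least $\ell$ lie in
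$\PP\cap\W_\ell$. The sum of the remaining terms thus lies in $\W_\ell$.
If one of their coefficients were nonzero, the nonzero term of least
depth could not be cancelled. Hence these coefficients vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
In both parts, $y$ denotes the flat output given in the respective
example, whereas depths refer to an arbitrary $\psi$ as above.

\emph{Item a).} Suppose that $\psi$ exists for \eqref{eq:seven}, and put
$\ell=\nu(u^3)+2$. The functions $w,w_{[1]},w_{[2]}$ have the depths
$\ell+1,\ell,\ell-1$. By Lemma~\ref{lem:ruled}, $\nu(y^i)\ge\ell+2$ for
$i=1,2,3$. Lemma~\ref{lem:split} applies to
$g=(y,y^1_{[1]},y^2_{[1]},w_{[0,2]})$, since only $w_{[2]}$ has depth
less than $\ell$. Furthermore,
\[
  \D y^2_{[2]}-w_{[2]}\,\D y^1_{[2]}
  =\D(u^2+u^1u^3)+u^1_{[1]}\,\D w_{[2]}\in\PP\cap\W_\ell .
\]
By (F2), $\D w_{[2]}\in\W_\ell$, which contradicts
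$\nu(w_{[2]})=\ell-1$.

\emph{Item b).} Take \eqref{eq:family} with $\varepsilon=1$, so that
$b=z_{[2]}$ and $\dot b=u^3$. By Example~\ref{ex:family},
$\ddiff(\varphi)=N+3(m-4)$ and $\dpr(\varphi)=(m-1)N-6$. It remains to
show that $|D|\ge(m-1)N-6$ for every $\psi$. Lemma~\ref{lem:ruled},
applied to $z$ and $w$ in \eqref{eq:familypar}, gives
\begin{equation}\label{eq:depths}
  \nu(y^i)\ge\nu(u^3)+4\quad(i\in M),\qquad \nu(y^2),\,\nu(y^4)\ge N .
\end{equation}
Put $\ell=\min(\nu(y^1),N)-3\ge1$ and
$\mu=\min(\nu(u^2),\nu(u^3))\ge0$. The form $\omega$ of
\eqref{eq:omega} lies in $\PP\cap\W_\ell$.

Suppose that $\mu<\ell$, and consider
\[
  g=(y,\;y^1_{[1]},\;y^2_{[1]},\;q^2,\;z_{[0,2]},\;w_{[0,N-2]}).
\]
By \eqref{eq:depths}, $\dot q^2=u^2$ and $z_{[3]}=u^3$, all members
other than the $w_{[\alpha]}$ have depth at least $\mu+1$. The
$w_{[\alpha]}$ have pairwise distinct depths. So Lemma~\ref{lem:split}
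applies to $\PP\cap\W_{\mu+1}$, which contains $\omega$. By (F2),
$\D u^2,\D u^3\in\W_{\mu+1}$, contrary to the definition of $\mu$.

Hence $\mu\ge\ell$. Now \eqref{eq:depths} gives $\nu(y^1)\ge\ell+4$,
which forces $\ell=N-3$. So $u^2$ and $u^3$ have depth at least $N-3$.
By \eqref{eq:depths}, the $m-3$ inputs $u^i=y^i_{[1]}$,
$i=1,5,\ldots,m$, have depth at least $N$. From \eqref{eq:PW} we obtain
$|J_N|\ge m-3$ and $|J_{N-3}|\ge m-1$. Therefore
\[
  |D|\ge(m-3)N+2(N-3)=(m-1)N-6. \qedhere
\]
\end{proof}

\end{document}
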